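\documentclass[reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\fiber}{\mathcal{F}_M}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title[A square root law for the structured singular value]{Balancedness implies a square root law for the structured singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the complex structured singular value $\mu(M)$ of an $n\times n$ matrix with its classical upper bounds. The Perron bound is shown to exceed $\mu(M)$ by a factor of at most $C\sqrt n$. This order is optimal, and it determines the order of the constant in the complex Demmel--Higham problem on the componentwise distance to singularity. Doyle's scaling bound is shown to exceed $\mu(M)$ by a factor $c\sqrt{n/\log n}$ for an explicit matrix, so that its worst-case gap is $n^{1/2+o(1)}$.

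The main step is a plank theorem for the polydisc. We prove it by writing a matrix as a network with three layers, minimizing a regularizer over all such factorizations, and using the balancedness of the minimizer.
\end{abstract}

\maketitle

\section{Overview}

\subsection{The main results}
Lindsey and Menon showed that the factorizations of an invertible matrix by a deep linear network (DLN) form a group orbit, and that the minimizers of a regularizer on this orbit are the balanced factorizations~\cite{LM}. We state one normalization step in this language in our study of a problem shared by robust control and numerical linear algebra: how accurately do the standard computable bounds estimate the smallest structured perturbation that makes a matrix singular?

We write $\|M\|$ for the operator norm, $\|M\|_2$ for the Frobenius norm and $\rho(M)$ for the spectral radius. The modulus $|M|$ and the relation $\le$ are taken entrywise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

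Let $M\in\C^{n\times n}$ and let $E$ be an $n\times n$ matrix of nonnegative weights. Define
\begin{equation}\label{eq:mu}
\frac1{\mu_E(M)}=\inf\bigl\{t\ge0:\ \det(I-\Delta M)=0\text{ for some }\Delta\in\C^{n\times n},\ |\Delta|\le tE\bigr\},
\end{equation}
with $\mu_E(M)=0$ if the set is empty. When $E=I$ the perturbation is diagonal, and $\mu=\mu_I$ is the {\em structured singular value}. Its two classical upper bounds are~\cite{Doyle,Safonov}
\begin{equation}\label{eq:classical}
\mu(M)\ \le\ \bar\mu(M):=\inf_{D}\|DMD^{-1}\|\ \le\ \rho(|M|),
\end{equation}
where $D$ runs over the positive diagonal matrices.

\begin{theorem}\label{thm:perron}
There is an absolute constant $C$ such that for all $n$, $M$ and $E$,
\begin{equation}\label{eq:perron}
\mu_E(M)\le\rho(|M|E)\le C\sqrt n\,\mu_E(M).
\end{equation}
\end{theorem}

The order $\sqrt n$ is optimal, since the unitary Fourier matrix has $\mu(M)\le1$ and $\rho(|M|)=\sqrt n$. In that example the loss occurs in the second inequality of~\eqref{eq:classical}. Our next result shows that almost as much can be lost in the first. Let $\Gamma_n$ be the least constant such that $\bar\mu\le\Gamma_n\mu$ on $\C^{n\times n}$.

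\begin{theorem}\label{thm:gap}
Assume $n\ge4$ is a perfect square. Then
\begin{equation}\label{eq:gap}
\sqrt{\frac{3(n-1)}{32(2+\log n)}}\ \le\ \Gamma_n\ \le\ \sqrt{en}.
\end{equation}
The upper bound holds for every $n$, and also for perturbations with $n$ full diagonal blocks of arbitrary sizes.
\end{theorem}

Padding a matrix with zeros changes neither $\mu$ nor $\bar\mu$. Thus $\Gamma_n$ is nondecreasing, and $\Gamma_n=n^{1/2+o(1)}$.

Theorem~\ref{thm:perron} is a consequence of the following geometric statement.

\begin{theorem}\label{thm:plank}
There is an absolute constant $c>0$ such that for every $M\in\C^{n\times m}$ there is $x\in\C^m$ with $\max_k|x_k|\le1$ and
\begin{equation}\label{eq:plank}
|(Mx)_j|\ge\frac{c}{\sqrt n}\sum_{k=1}^m|M_{jk}|,\qquad 1\le j\le n.
\end{equation}
\end{theorem}

\subsection{Conditioning and the distance to singularity}
For an invertible matrix $A$, let $d(A,E)$ be the infimum of the $t$ for which some complex $\Delta$ with $|\Delta|\le tE$ makes $A-\Delta$ singular. Since $A-\Delta=(I-\Delta A^{-1})A$, we have $d(A,E)=1/\mu_E(A^{-1})$. Theorem~\ref{thm:perron} therefore has the following form.

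\begin{corollary}\label{cor:distance}
Assume $A\in\C^{n\times n}$ is invertible. Then
\begin{equation}\label{eq:distance}
\frac1{\rho(|A^{-1}|E)}\le d(A,E)\le\frac{C\sqrt n}{\rho(|A^{-1}|E)}.
\end{equation}
\end{corollary}

The choice $E=|A|$ describes relative errors in the entries. The order $\sqrt n$ is optimal in this case too. For the unitary Fourier matrix $\rho(|A^{-1}||A|)=n$, while $|\Delta|\le t|A|$ implies $\|\Delta\|\le t\sqrt n$, so that $d(A,|A|)\ge n^{-1/2}$.

\subsection{The problem in numerical analysis, control and geometry}

\subsubsection{Numerical analysis}
Demmel and Higham conjectured that, for relative errors, the lower bound in~\eqref{eq:distance} can be reversed up to a factor depending only on $n$~\cite{Demmel}. Rump proved this for general weights with the factor $(3+2\sqrt2)n$, over $\R$ and over $\C$~\cite{Rump1,Rump2}. He also showed that a factor of order $n$ is necessary for real perturbations. For complex perturbations the order has, to our knowledge, remained undetermined between $\sqrt n$ and $n$. Corollary~\ref{cor:distance} settles it.

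\subsubsection{Robust control}
The number $1/\mu$ is the stability margin of a feedback loop with independent uncertainties in $n$ channels, and $\bar\mu$ is the quantity computed in its place~\cite{PD}. Doyle proved that $\Gamma_n=1$ for $n\le3$~\cite{Doyle}. Megretski showed that the gap grows at most linearly~\cite{Megretski}, and Treil showed that it is unbounded~\cite{Treil}. These results leave open the rate of growth, and we know of no earlier lower bound by a power of $n$. The substance of Theorem~\ref{thm:gap} is its lower bound. Its upper bound follows from standard duality~\cite{PD} and a Gaussian rounding argument of the kind used in~\cite{LSTZ}.

\subsubsection{Plank theorems}
Ball's theorem for symmetric convex bodies gives~\eqref{eq:plank} with $1/n$ in place of $c/\sqrt n$~\cite{Ball1}. His complex plank theorem gives the factor $1/\sqrt n$ for the Euclidean ball~\cite{Ball2}. The square root does not persist in every complex normed space, as the coordinate functionals on $\ell_1^n$ show. Theorem~\ref{thm:plank} says that it does persist for the polydisc.

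The closest earlier result for the polydisc that we know is Nazarov's solution of the coefficient problem~\cite{Nazarov}. It applies to functionals that satisfy a Bessel inequality and have $L^1$ norms bounded below. Theorem~\ref{thm:plank} makes no assumption on the rows. We borrow the idea of maximizing a product of linear forms from Ortega-Moreno~\cite{OM}; see also~\cite{GKP}.

\subsection{Regularization and the moment map}
The equivalence between minimality on an orbit and the vanishing of a moment map is due to Kempf and Ness~\cite{KN}. Azad and Loeb extended it beyond Hermitian norms~\cite{AL}, and Helmke brought it into linear systems theory~\cite{Helmke}. From~\cite{LM} we take the formulation in which the orbit is the fiber of a product of matrices and the regularizer is ours to choose.

We use both directions of the equivalence. For Theorem~\ref{thm:plank}, minimality implies balancedness. This provides a normalization of the rows in which they satisfy a Bessel inequality, while a single Gaussian vector gives every coordinate and every row unit variance. For Theorem~\ref{thm:gap}, balancedness implies minimality, and this computes $\bar\mu$ for our example.

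\subsection{Organization of the paper}
Section~\ref{sec:balance} establishes the balancing lemmas. Theorem~\ref{thm:plank} and Theorem~\ref{thm:perron} are proved in Section~\ref{sec:plank}, and Theorem~\ref{thm:gap} in Section~\ref{sec:gap}. The last section describes what remains open.

\section{Balancing a network with three layers}\label{sec:balance}

Our regularizer contains the operator norm, which is not smooth. We therefore prove the required minimum principles directly.

\subsection{The fiber is a torus orbit}
Assume $M\in\C^{n\times m}$ has no zero row and no zero column. Let $\fiber$ be the set of triples $\ww=(W_3,W_2,W_1)$ such that
\[
M=W_3W_2W_1,
\]
where $W_3\in\C^{n\times n}$ and $W_1\in\C^{m\times m}$ are invertible and diagonal. This set is a single orbit of the action of pairs of invertible diagonal matrices given by
\begin{equation}\label{eq:action}
(A,B)\cdot\ww=(W_3A^{-1},\,AW_2B^{-1},\,BW_1).
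\end{equation}
We use the regularizer
\begin{equation}\label{eq:reg}
R(\ww)=|\det W_3|^{1/n}\,\|W_2\|\,\|W_1\|_2.
\end{equation}
It is unchanged when $A$ and $B$ are unitary, and also when they are scalar. Hence we may restrict attention to {\em normalized} triples, those in which $W_1$ and $W_3$ are positive and $\|W_2\|=\|W_1\|_2=1$.

\begin{lemma}\label{le:exists}
The minimum of $R$ on $\fiber$ is attained at a normalized triple.
\end{lemma}

\begin{proof}
Consider the normalized triples with $R\le R_0$, and write $W_3=\diag(s_j)$ and $W_1=\diag(f_k)$. Then $f_k\le1$ and $|M_{jk}|\le s_jf_k$. Since no row vanishes, the $s_j$ are bounded away from zero. Since $\prod_js_j\le R_0^n$, they are also bounded above. Since no column vanishes, the $f_k$ are then bounded away from zero. Thus these triples form a compact subset of $\fiber$.
\end{proof}

\subsection{Minimizers are balanced}
Given a normalized triple, let $\mathcal X$ be the compact convex set of positive semidefinite matrices $X$ with $\Tr X=1$ and $W_2^*W_2X=X$. For $X\in\mathcal X$ define the moments
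\begin{equation}\label{eq:moments}
G_1(X)=\diag(W_1W_1^*-X),\qquad G_2(X)=\diag\bigl(W_2XW_2^*-\tfrac1nI\bigr).
\end{equation}
Here $\diag$ retains the diagonal part of a matrix. These expressions replace the differences $W_kW_k^*-W_{k+1}^*W_{k+1}$ that arise for the $L^2$ regularizer in~\cite{LM}.

\begin{lemma}\label{le:balanced}
At a normalized minimizer of $R$ there is $X\in\mathcal X$ with $G_1(X)=0$ and $G_2(X)=0$.
\end{lemma}

\begin{proof}
Let $a$ and $b$ be real diagonal matrices, and move along the curve $(e^{ta},e^{tb})\cdot\ww$. At $t=0$ the derivative of $W_2^*W_2$ is
\[
H=2W_2^*aW_2-bW_2^*W_2-W_2^*W_2b.
\]
The right derivative of its largest eigenvalue is the maximum of the quadratic form $H$ on unit vectors in the top eigenspace. Hence the right derivative of $\log\|W_2\|$ is
\[
\max_{X\in\mathcal X}\bigl(\Tr(aW_2XW_2^*)-\Tr(bX)\bigr).
\]
The other factors in~\eqref{eq:reg} have logarithmic derivatives $-\frac1n\Tr\,a$ and $\Tr(bW_1W_1^*)$. Minimality therefore gives
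\[
\max_{X\in\mathcal X}\bigl(\Tr(aG_2(X))+\Tr(bG_1(X))\bigr)\ge0\qquad\text{for all }a,b.
\]
Thus no hyperplane strictly separates the origin from the compact convex set $\{(G_2(X),G_1(X)):X\in\mathcal X\}$, and the origin belongs to it.
\end{proof}

We will use balancedness in the following form. A standard complex Gaussian is a centered circular Gaussian variable of variance one.

\begin{lemma}\label{le:normal}
There are linear forms $\ell_j(v)=\sum_kL_{jk}v_k$, each a positive multiple of the corresponding row of $M$, a strictly positive probability vector $p\in\R^m$, and a random vector $g\in\C^m$, with the following properties.
\begin{enumerate}
\item[(i)] $\frac1n\sum_j|\ell_j(v)|^2\le2\sum_kp_k|v_k|^2$ for every $v\in\C^m$.
\item[(ii)] Each $g_k$ and each $\ell_j(g)$ is a standard complex Gaussian.
\item[(iii)] $|L_{jk}|\le2np_k\|\ell_j\|_1$, where $\|\ell_j\|_1=\sum_k|L_{jk}|$.
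\end{enumerate}
\end{lemma}

\begin{proof}
Take $\ww$ and $X$ from Lemmas~\ref{le:exists} and~\ref{le:balanced}, with $W_1=\diag(f_k)$. Set
\[
L=\sqrt n\,W_2W_1=\sqrt n\,W_3^{-1}M,\qquad
p_k=\frac{f_k^2}2+\frac1{2n}\sum_{j}\frac{|L_{jk}|}{\|\ell_j\|_1}.
\]
Then $p$ is a positive probability vector and (iii) holds. Property (i) follows from $\|W_2\|=1$. Let $\xi$ be a circular Gaussian vector with covariance $X$ and put $g=W_1^{-1}\xi$. The equations $G_1=0$ and $G_2=0$ say that $\E|g_k|^2=1$ and $\E|\ell_j(g)|^2=1$.
\end{proof}

\begin{remark}
Lemma~\ref{le:normal} is a change of density in the tradition of Grothendieck and Maurey~\cite{Maurey}. Related covariances appear in semidefinite relaxations of products of linear forms~\cite{AGOS,YP}. Those relaxations control a geometric mean of the forms, whereas we must control the smallest one.
\end{remark}

\subsection{Balanced matrices are minimizers}
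For the conjugation action in~\eqref{eq:classical}, the moment of a square matrix $W$ of norm one is $\diag(WXW^*-X)$. We need one case in which it can be made to vanish.

\begin{lemma}\label{le:skew}
Assume $W^T=-W$. Then $\bar\mu(W)=\|W\|$.
\end{lemma}

\begin{proof}
We may assume $\|W\|=1$. Choose unit vectors with $Wu=v$ and $W^*v=u$. Conjugating the second equation gives $W\bar v=-\bar u$. Thus $X=\frac12(uu^*+\bar v\bar v^*)$ and $WXW^*=\frac12(vv^*+\bar u\bar u^*)$ have the same diagonal. For every positive diagonal $D$,
\[
0<\Tr(DXD)=\Tr(DWXW^*D)\le\|DWD^{-1}\|^2\,\Tr(DXD).\qedhere
\]
\end{proof}

\section{Planks in the polydisc}\label{sec:plank}

\subsection{Overview}
We maximize the product of the forms $\ell_j$ against a barrier for the polydisc. The first variation bounds the average slope of the barrier at the maximizer. Jensen's formula shows that a bound on its average Laplacian would keep every form away from zero. Balancedness allows us to pass from the first bound to the second.

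Deleting zero rows and columns, we may assume that Lemma~\ref{le:normal} applies. For $h\in\R^m$ and a set $J$ of row indices, write
\[
\avg h=\sum_kp_kh_k,\qquad \nu(J)=\frac{\#J}{n}.
\]
Products and powers of vectors are taken coordinatewise. Lemma~\ref{le:normal}(i) implies
\begin{equation}\label{eq:bessel}
\nu\{j:|\ell_j(v)|\ge\tfrac12\}\le8\avg{|v|^2},\qquad v\in\C^m.
\end{equation}

\subsection{The variational problem}
On the open unit polydisc define
\begin{equation}\label{eq:psi}
\Psi(x)=\frac1n\sum_{j=1}^n\log|\ell_j(x)|-\sum_{k=1}^m\frac{p_k}{(1-|x_k|^2)^7}.
\end{equation}
This function is upper semicontinuous, is not identically $-\infty$, and tends to $-\infty$ at the boundary. Fix a maximizer $x$. Then $\ell_j(x)\ne0$ for all $j$. Put
\[
\omega_k=(1-|x_k|^2)^{-1}\ge1.
\]
Differentiate $\Psi$ in the direction $hx$, where $h\in\R^m$. Since $|x|^2=1-\omega^{-1}$, we obtain
\begin{equation}\label{eq:first}
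\frac1n\sum_j\mathrm{Re}\,\frac{\ell_j(hx)}{\ell_j(x)}=14\,\avg{h(\omega^8-\omega^7)}.
\end{equation}
For $h=1$ the left side equals $1$. Young's inequality gives $\omega^8\le1+8(\omega^8-\omega^7)$, and hence
\begin{equation}\label{eq:eighth}
\avg{\omega^8}\le2.
\end{equation}

We call $v\in\C^m$ {\em admissible} if $\omega_k|v_k|\le\frac14$ for every $k$.

\begin{lemma}\label{le:jensen}
Let $C_0=56\cdot4^9$. If $v$ is admissible, then
\begin{equation}\label{eq:jensen}
\nu\{j:|\ell_j(v)|\ge e|\ell_j(x)|\}\le C_0\avg{\omega^9|v|^2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $1-|x_k|\ge1/(2\omega_k)$. Thus on the disc $|w-x_k|\le|v_k|$,
\[
1-|w|^2\ge1-|w|\ge\frac1{4\omega_k}.
\]
On this disc the function $\phi(w)=(1-|w|^2)^{-7}$ satisfies
\[
\partial\bar\partial\phi\le56(1-|w|^2)^{-9}\le C_0\omega_k^9.
\]
Therefore $C_0\omega_k^9|w-x_k|^2-\phi(w)$ is subharmonic, and the mean of $\phi(x_k+\zeta v_k)$ over $|\zeta|=1$ is at most $\phi(x_k)+C_0\omega_k^9|v_k|^2$.

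By Jensen's formula, the mean of $\log|\ell_j(x+\zeta v)|$ over the same circle is $\log\max(|\ell_j(x)|,|\ell_j(v)|)$. Averaging the inequality $\Psi(x+\zeta v)\le\Psi(x)$ now gives
\[
\frac1n\sum_j\log^+\left|\frac{\ell_j(v)}{\ell_j(x)}\right|\le C_0\avg{\omega^9|v|^2},
\]
which implies~\eqref{eq:jensen}.
\end{proof}

\subsection{Balancedness improves the barrier estimate}
We first perturb the maximizer by the Gaussian vector of Lemma~\ref{le:normal}.

\begin{lemma}\label{le:small}
For every $t>0$ we have $\nu\{j:|\ell_j(x)|\le t\}\le Ct^{7/4}$.
\end{lemma}

\begin{proof}
Since $\nu\le1$, we may assume $2et^{3/4}\le\frac14$. Let $J$ be the set in question; it does not depend on $g$. Write $g=g'+g''$, where $g'_k=g_k$ if $\omega_k|g_k|\le t^{-1/4}$ and $g'_k=0$ otherwise. Then $v=2etg'$ is admissible, and
\begin{equation}\label{eq:truncate}
\omega^9|g'|^2\le t^{-1/4}\omega^8|g|,\qquad |g''|^2\le t^2\omega^8|g|^{10}.
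\end{equation}

Suppose $j\in J$ and $|\ell_j(g)|\ge1$. Then either $|\ell_j(g'')|\ge\frac12$ or $|\ell_j(g')|\ge\frac12$. In the second case $|\ell_j(v)|\ge et\ge e|\ell_j(x)|$. By~\eqref{eq:bessel}, \eqref{eq:jensen} and~\eqref{eq:truncate},
\[
\nu\{j\in J:|\ell_j(g)|\ge1\}\le8t^2\avg{\omega^8|g|^{10}}+4e^2C_0t^{7/4}\avg{\omega^8|g|}.
\]
Take expectations and use Lemma~\ref{le:normal}(ii). The left side has mean $e^{-1}\nu(J)$. By~\eqref{eq:eighth}, the right side has mean at most $Ct^{7/4}$.
\end{proof}

\begin{lemma}\label{le:ninth}
There is an absolute constant $C_1$ such that $\avg{\omega^9}\le C_1$.
\end{lemma}

\begin{proof}
Put $u=\omega x$ and $r_j=|\ell_j(u)/\ell_j(x)|$. Equation~\eqref{eq:first} with $h=\omega$ gives
\begin{equation}\label{eq:layer}
14\avg{\omega^9-\omega^8}\le\frac1n\sum_jr_j=\int_0^\infty\nu\{j:r_j\ge s\}\,ds.
\end{equation}
Fix $s\ge(8e)^2$. Write $u=u'+u''$, where $u'_k=u_k$ if $\omega_k\le s^{1/4}$ and $u'_k=0$ otherwise. Since $|u|\le\omega$, the vector $v=2eu'/s$ is admissible. By~\eqref{eq:eighth},
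\[
\avg{\omega^9|v|^2}\le4e^2s^{-2}s^{3/4}\avg{\omega^8}\le8e^2s^{-5/4},
\qquad
\avg{|u''|^2}\le s^{-3/2}\avg{\omega^8}\le2s^{-3/2}.
\]
If $r_j\ge s$, then one of $|\ell_j(u')|$ and $|\ell_j(u'')|$ is at least $\frac s2|\ell_j(x)|$. Hence at least one of the following holds:
\[
|\ell_j(v)|\ge e|\ell_j(x)|,\qquad |\ell_j(u'')|\ge\tfrac12,\qquad |\ell_j(x)|\le\tfrac1s.
\]
We estimate these three sets by Lemma~\ref{le:jensen}, equation~\eqref{eq:bessel} and Lemma~\ref{le:small} respectively, and find
\[
\nu\{j:r_j\ge s\}\le C\bigl(s^{-5/4}+s^{-3/2}+s^{-7/4}\bigr).
\]
The integral in~\eqref{eq:layer} is therefore bounded by an absolute constant. The lemma follows from~\eqref{eq:eighth}.
\end{proof}

\subsection{The plank theorem and the Perron bound}

\begin{proof}[Proof of Theorem~\ref{thm:plank}]
Fix an absolute constant $\varepsilon>0$ with $64\varepsilon^2\le\frac12$ and $C_0C_1\varepsilon^2<1$, and let $\tau=\varepsilon/\sqrt n$. Fix a row $j$. If $\tau\omega_k\le\frac14$, choose $v_k$ of modulus $\tau$ with $L_{jk}v_k=\tau|L_{jk}|$. Otherwise set $v_k=0$. Then $v$ is admissible.

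By Lemma~\ref{le:normal}(iii) and~\eqref{eq:eighth}, the omitted coordinates satisfy
\[
\sum_{k:\,\tau\omega_k>1/4}|L_{jk}|\le2n\|\ell_j\|_1\cdot16\tau^2\avg{\omega^2}\le64\varepsilon^2\|\ell_j\|_1.
\]
Thus $\ell_j(v)\ge\frac12\tau\|\ell_j\|_1$. On the other hand, Lemma~\ref{le:ninth} gives $C_0\avg{\omega^9|v|^2}<1/n$, so the set in~\eqref{eq:jensen} is empty. It follows that
\[
|\ell_j(x)|>\frac{|\ell_j(v)|}{e}\ge\frac{\varepsilon}{2e\sqrt n}\,\|\ell_j\|_1.
\]
The point $x$ does not depend on $j$, and $\ell_j$ is a positive multiple of the $j$th row of $M$. This proves~\eqref{eq:plank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perron}]
Let $\lambda=\rho(|M|E)=\rho(E|M|)$. If $I-\Delta M$ is singular and $|\Delta|\le tE$, then $1\le\rho(\Delta M)\le t\lambda$. This proves the first inequality.

For the second we may assume $\lambda>0$. The Perron--Frobenius theorem provides a nonzero vector $u\ge0$ with $|M|Eu=\lambda u$. Put $w=Eu$ and apply Theorem~\ref{thm:plank} to $M\diag(w)$, whose $j$th row has $\ell_1$ norm $\lambda u_j$. We obtain $x\in\C^n$ such that
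\[
|x|\le w,\qquad |y|\ge\theta u,\qquad\text{where } y=Mx,\quad\theta=\frac{c\lambda}{\sqrt n}.
\]
In particular $x\ne0$ and $E|y|\ge\theta|x|$. We finish with the construction of Oettli and Prager~\cite{OP}. Choose unimodular numbers $\sigma_k$ with $\sigma_ky_k=|y_k|$ and set
\[
\Delta_{jk}=\frac{x_jE_{jk}\sigma_k}{(E|y|)_j}.
\]
If the denominator vanishes then $x_j=0$, and we take that row of $\Delta$ to be zero. Then $|\Delta|\le E/\theta$ and $\Delta Mx=x$. Hence $\mu_E(M)\ge\theta$.
\end{proof}

\section{The gap in the scaling bound}\label{sec:gap}

\subsection{The Cauchy matrix}
Given distinct points $z_1,\dots,z_n\in\C$, define
\begin{equation}\label{eq:cauchy}
K_{jk}=\frac1{z_j-z_k}\quad(j\ne k),\qquad K_{jj}=0.
\end{equation}
By Lemma~\ref{le:skew}, $\bar\mu(K)=\|K\|$. We show that $\mu(K)$ is controlled by the Euclidean norms of the rows, which can be much smaller than $\|K\|$.

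Let $\Delta=\diag(\delta_j)$. For a set $S$ of indices let $P(S)$ be the corresponding principal minor of $I-\Delta K$, with $P(\emptyset)=1$. The following identity is a form of the known expansion of the Calogero--Moser integrals over matchings; see~\cite{SK}. We include its short proof.

\begin{lemma}\label{le:matching}
For $j\in S$,
\begin{equation}\label{eq:matching}
P(S)=P(S\setminus\{j\})+\sum_{k\in S\setminus\{j\}}\delta_j\delta_kK_{jk}^2\,P(S\setminus\{j,k\}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa(U)$ be the sum of $\prod_{i\in U}K_{i\gamma(i)}$ over the cyclic permutations $\gamma$ of $U$. Group the terms of the determinant by the support $U$ of the cycle containing $j$. This gives
\[
P(S)=P(S\setminus\{j\})-\sum_{j\in U\subset S,\ \#U\ge2}\kappa(U)\,P(S\setminus U)\prod_{i\in U}\delta_i.
\]
We have $\kappa(\{j,k\})=-K_{jk}^2$, so it remains to show that $\kappa(U)=0$ when $\#U\ge3$.

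Every cycle on $U$ arises in exactly one way by inserting $j$ into a directed edge $(i,l)$ of a cycle on $U\setminus\{j\}$. The insertion multiplies the weight of the cycle by
\[
\frac{K_{ij}K_{jl}}{K_{il}}=K_{ij}-K_{lj}.
\]
These factors sum to zero over the edges of any cycle.
\end{proof}

We now apply the induction used by Heilmann and Lieb for matching polynomials~\cite{HL}.

\begin{lemma}\label{le:stable}
Assume $n\ge2$ and let $\beta^2=\max_j\sum_k|K_{jk}|^2$. Then $\mu(K)\le2\beta$.
\end{lemma}

\begin{proof}
Assume $|\delta_j|\le1/(2\beta)$ for all $j$. We claim that $|P(S)|\ge\frac12|P(S\setminus\{j\})|$ whenever $j\in S$. If the claim holds for smaller sets, then the sum in~\eqref{eq:matching} has modulus at most
\[
\frac1{4\beta^2}\cdot\beta^2\cdot2|P(S\setminus\{j\})|=\frac12|P(S\setminus\{j\})|.
\]
The claim follows by induction, and so $\det(I-\Delta K)\ne0$.
\end{proof}

\begin{remark}
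Lemma~\ref{le:stable} is a discrete counterpart of the similarity principle for the equation $\bar\partial f=\delta f$~\cite{Vekua}. The use of an infinite-dimensional operator to separate $\mu$ from $\bar\mu$ is due to Treil~\cite{Treil}, and we claim no priority for the choice of kernel. The polynomial rate comes from the exact identity~\eqref{eq:matching}, which involves no discretization error.
\end{remark}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gap}]
Let $n=q^2$, and let the $z_j$ form a $q\times q$ square grid of unit spacing centered at the origin. At most $8r$ grid points lie at $\ell_\infty$ distance $r$ from a given one. Hence
\[
\beta^2\le\sum_{r=1}^{q-1}\frac8r\le4(2+\log n),\qquad \mu(K)^2\le16(2+\log n).
\]
Let $z=(z_j)$ and let $\mathbf 1$ be the vector of ones. Then
\[
z^TK\mathbf 1=\sum_{j\ne k}\frac{z_j}{z_j-z_k}=\frac{n(n-1)}2,\qquad \|z\|^2=\frac{n(n-1)}6.
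\]
Therefore $\bar\mu(K)^2=\|K\|^2\ge\frac32(n-1)$. The two estimates give~\eqref{eq:gap}.
\end{proof}

\subsection{Full blocks}
Suppose $M$ acts on $\C^{m_1}\oplus\dots\oplus\C^{m_n}$. In this setting $\mu$ is defined using block diagonal perturbations with $\|\Delta\|\le t$, and $\bar\mu$ using matrices $D$ that are positive scalars on each block. Subscripts now refer to blocks.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gap}]
We may assume $\bar\mu(M)>0$. Let $0<\lambda<\bar\mu(M)$. The convex cone of matrices $\lambda^2D-M^*DM$ contains no positive definite matrix. By separation there is a nonzero positive semidefinite $X$ with
\[
\Tr(MXM^*)_{jj}\ge\lambda^2\Tr X_{jj},\qquad1\le j\le n.
\]
Let $x$ be a circular Gaussian vector with covariance $X$, let $y=Mx$, and fix $0<t<1/(en)$.

Diagonalizing the quadratic form, we may write $\|y_j\|^2-t\lambda^2\|x_j\|^2=S_+-S_-$. Here $S_+$ and $S_-$ are independent, and each is a sum of independent exponential variables. Denote their means by $a$ and $b$, and put $\alpha=\lambda^2\Tr X_{jj}$. Then $b\le t\alpha$ and $a-b\ge(1-t)\alpha$, so that $b\le ta$.

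If $b=0$ then $\Prob(S_+<S_-)=0$. Otherwise $a>0$, and for $s>0$,
\[
\Prob(S_+\le s)\le e\,\E e^{-S_+/s}\le\frac{e}{1+a/s}\le\frac{es}{a}.
\]
Conditioning on $S_-$ gives $\Prob(S_+<S_-)\le eb/a\le et<1/n$.

By the union bound there is $x\ne0$ with $\|y_j\|\ge\lambda\sqrt t\,\|x_j\|$ for all $j$. Choose blocks $\Delta_j$ of norm at most $1/(\lambda\sqrt t)$ with $\Delta_jy_j=x_j$. Then $\Delta Mx=x$, and so $\mu(M)\ge\lambda\sqrt t$. Now let $\lambda\to\bar\mu(M)$ and $t\to1/(en)$.
\end{proof}

\section{Discussion: the square root law}

\subsection{Real and complex perturbations}
The complex structure enters the proof of Theorem~\ref{thm:perron} through Lemma~\ref{le:jensen}. When $x$ moves on a circle in a complex line, no term $\log|\ell_j|$ decreases on average. One row can therefore be improved without any average loss in the others. The cost in the barrier is quadratic in the size of the step, and comparing it with the weight $1/n$ of one row gives the scale $n^{-1/2}$. Rump's examples show that Corollary~\ref{cor:distance} fails if the perturbations must be real~\cite{Rump1}.

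\subsection{Is the logarithm necessary?}
Theorem~\ref{thm:gap} determines the exponent of $\Gamma_n$, but its two bounds differ by a factor of order $\sqrt{\log n}$. We have not closed this gap.

It cannot be closed by improving Lemma~\ref{le:stable}. Fix $j$ and let the other $\delta_k$ range over the open disc of radius $1/\mu(K)$. The Schur complement of the remaining block of $I-\Delta K$ has the form $1-\delta_jh$, where $h$ is holomorphic, $|h|\le\mu(K)$, and the linear part of $h$ is $\sum_kK_{jk}K_{kj}\delta_k$. Cauchy's estimate then gives $\mu(K)\ge\beta$. Thus Lemma~\ref{le:stable} is sharp to within a factor of two.

\subsection{Conclusion}
The Perron bound has a worst-case gap of exact order $\sqrt n$. Optimal scaling in the operator norm improves this worst case by at most a factor of order $\sqrt{\log n}$. We have made no attempt to optimize the constant in Theorem~\ref{thm:perron}, and we do not know whether the Fourier matrix is extremal.

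\end{document}
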